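# The Price of Generalized PageRank in Certified Graph Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized PageRank (GPR) models learn how much weight to give each of $K$ propagation steps. Their known unlearning certificate matches that of simple graph convolution (SGC), but only after the concatenated features are divided by $K+1$. The classifier then needs weights $K+1$ times larger to make the same predictions. We ask how small this price can be, and determine it up to a constant factor for every depth $K$ and graph size $n$. Its square is
$$\Theta\Big(\min\Big\{K,\ \frac{\log n}{\log\log n}+\sqrt{\log n\cdot\log\min\{K,n\}}\Big\}\Big).$$
In particular, the price is $O(\sqrt{\log n})$ at every depth. The upper bound uses explicit polynomial filters that represent all GPR models exactly. They retain the SGC guarantee for node feature unlearning, and the guarantees for edge and node unlearning up to constants. The lower bound holds for all embeddings, including nonlinear and data-dependent ones. Our main tool is an entropy inequality that limits how fast a random walk on an undirected graph can change with the number of steps.

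## 1 Introduction

A model trained on a network of users may later have to forget a user's attributes, one of their links, or the user altogether. Chien, Pan and Milenkovic [1] showed that all three requests can be served by one Newton step when the model is a linear classifier on the SGC embedding $\mathbf P^K\mathbf X$. Their certificate rests on a bound for the gradient that remains after this step.

SGC commits to one depth in advance. GPR models [3, 4] instead learn a combination $\sum_k\theta_k\mathbf P^k\mathbf X$, which lets them adapt to both homophilic and heterophilic graphs. To keep training convex, [1] uses the embedding
$$\mathbf Z=\tfrac1{K+1}\,[\mathbf X,\mathbf P\mathbf X,\dots,\mathbf P^K\mathbf X].\tag{1}$$
A remark in its appendix notes that the factor $1/\sqrt{K+1}$ would already bound the rows, but that another step of the proof requires $1/(K+1)$. The authors point out that the shrinkage makes GPR more sensitive to the certification noise. In their experiments on Cora, GPR loses accuracy faster than SGC as requests accumulate.

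This raises a question: *how much must the features be shrunk if the propagation weights are to be learned and the SGC certificate is to be kept?* We call the resulting growth in the norm of the weights the *price* of the embedding. The price of (1) is $K+1$.

The answer has three parts. First, the step of the proof in [1] is false for the factor $1/\sqrt{K+1}$, and its exact threshold is of order $K^{-3/4}$. A different argument nevertheless certifies $1/\sqrt{K+1}$. Second, adding weighted differences $(\mathbf P^k-\mathbf P^{k-2})\mathbf X$ to the embedding lowers the price to $O(\sqrt{\log n})$, uniformly in $K$. Third, the better of these two embeddings is optimal for every $n$ and $K$. For node feature unlearning, the number of labeled nodes that suffices for a certified model of fixed accuracy scales as the fifth power of the price. It therefore falls from order $K^5$ to order $\min\{K,\log n\}^{5/2}$. Complete proofs are in the Appendix.

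## 2 Related Works

**Certified graph unlearning.** The Newton mechanism is due to Guo et al. [2], and [1] carried it over to graphs. Later work treats batches of edges [5], more general architectures [6], and approximate propagation on very large graphs [7]. The GPR scheme in [7] has fixed weights with $\sum_k|\theta_k|\le1$, so the present question does not arise there. For learned weights we know of no improvement on (1).

**Factorization norms and filter bases.** Re-encoding a family of linear queries to balance sensitivity against reconstruction error is the idea of the matrix mechanism [8]. For scalar features, the best price on a given graph is the factorization norm of the matrix $[\mathbf x,\mathbf P\mathbf x,\dots,\mathbf P^K\mathbf x]$. Our lower bound ends with the standard Hadamard estimate for this norm [9]. Differences of powers of $\mathbf P$ appear in diffusion wavelets and scattering [10], and changes of polynomial basis have been used to ease the optimization of spectral GNNs [11].

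**Time regularity of random walks.** Square functions of Markov semigroups are classical in $L^p$ for $1<p<\infty$ [12]. We need a bound in total variation with the right dependence on $n$. The one-step entropy method, as in [13], gives the sum in Theorem 4.4 without its factor $k$. To gain this factor we borrow the Cramér–Rao idea behind thermodynamic uncertainty relations [14], specifically the version of Liu, Gong and Ueda for arbitrary initial states [15]. Their relation is the continuous-time counterpart of Lemma A.2. Its discrete-time form depends on the smallest holding probability, which here can be $1/n$. Our lemma has no such dependence.

## 3 Preliminaries

**Notation.** Graphs are simple and undirected and have at most $n$ nodes. As in [1], $\tilde{\mathbf A}=\mathbf A+\mathbf I$, its degree matrix is $\tilde{\mathbf D}$, and $\mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}$. We put $d_i=\tilde{\mathbf D}_{ii}$. The Euclidean norm is $\|\cdot\|$. For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\mathbf M\|_\infty=\max_i\|\mathbf e_i^T\mathbf M\|_1$. Since $\tilde{\mathbf D}\mathbf P^k$ is symmetric, every polynomial $f$ satisfies
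$$\|f(\mathbf P)\mathbf e_j\|_1=\sum_i\frac{d_j}{d_i}\,|f(\mathbf P)_{ji}|\le d_j\,\|\mathbf e_j^Tf(\mathbf P)\|_1 .\tag{2}$$
Logarithms are natural, and $C$ is an absolute constant that may change between occurrences. We assume $n\ge16$ and $K\ge3$, and set
$$h=\log n,\qquad \tau=\frac h{\log h},\qquad J=\log\min\{K,n\},\qquad \Lambda=\tau+\sqrt{hJ}\le2h .$$

**Certified removal.** Let $\mathbf z_i^T$ be the rows of the embedding and let $T_r$ be the set of $m\ge2$ training nodes. The trained model $\mathbf w^\star$ minimizes
$$L(\mathbf w,\mathcal D)=\sum_{i\in T_r}\Big(\ell(\mathbf z_i^T\mathbf w,y_i)+\frac\lambda2\|\mathbf w\|^2\Big).$$
A request turns $\mathcal D$ into $\mathcal D'$, and primes mark quantities after the request. A node feature request zeroes the features of a node $v$ and drops its label. An edge request deletes an edge. A node request is a node feature request that also deletes all edges at $v$. The update of [1] is
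$$\mathbf w^-=\mathbf w^\star+[\nabla^2L(\mathbf w^\star,\mathcal D')]^{-1}\Delta,\qquad\Delta=\nabla L(\mathbf w^\star,\mathcal D)-\nabla L(\mathbf w^\star,\mathcal D').$$
Removal is $(\epsilon,\delta)$-certified if the laws $\mu,\mu'$ of the released unlearned and retrained models satisfy $\mu\le e^\epsilon\mu'+\delta$ and $\mu'\le e^\epsilon\mu+\delta$ on all events.

**Filter banks.** A *bank* is a list of polynomials $f_1,\dots,f_r$ of degree at most $K$, chosen without looking at the graph. Its embedding is $\mathbf Z=[\mathbf Z_1,\dots,\mathbf Z_r]$ with $\mathbf Z_q=f_q(\mathbf P)\mathbf X$. The bank is *normalized* if
$$\sum_q\|\mathbf e_i^Tf_q(\mathbf P)\|_1^2\le1\qquad\text{for every graph and every node }i.\tag{3}$$
When the rows of $\mathbf X$ have norm at most $1$, this gives $\|\mathbf z_i\|\le1$.

The *price* of a bank is the least $\kappa$ such that each monomial $x^k$, $0\le k\le K$, equals $\sum_q\alpha_qf_q$ for some $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|\le\kappa$. Every GPR predictor $\sum_k\theta_k\mathbf P^k\mathbf X\bar{\mathbf w}$ with $\sum_k|\theta_k|\le1$ then equals $\mathbf Z\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|\le\kappa\|\bar{\mathbf w}\|$.

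## 4 Certified Unlearning of GPR Models

We keep the hypotheses of [1].

**Assumption 4.1.** The rows of $\mathbf X$ have norm at most $1$. The loss is convex in its first argument, $|\ell'|\le c_1$, $\ell'$ is $\gamma_1$-Lipschitz, and $\ell''$ is $\gamma_2$-Lipschitz. Also $\|\nabla\ell(\mathbf z_i^T\mathbf w,y_i)\|\le c$, which holds with $c=c_1$ for a normalized bank.

Define
$$\mathcal R(s)=\frac{\gamma_2\big(2c\lambda+(c\gamma_1+\lambda c_1)s\big)^2}{\lambda^4(m-1)} .$$
For SGC, [1] bounds the residual $\|\nabla L(\mathbf w^-,\mathcal D')\|$ by $\mathcal R(d_v)$ for a node feature request. Its bounds for edge and node requests are slightly below $\mathcal R(4K)$ and $\mathcal R(2Kd_v)$.

### 4.1 Node feature unlearning for normalized banks

**Theorem 4.2.** *Under Assumption 4.1, for every normalized bank, a node feature request at $v$ leaves the residual $\|\nabla L(\mathbf w^-,\mathcal D')\|\le\mathcal R(d_v)$.*

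The theorem applies to the *plain bank* $f_k=x^k/\sqrt{K+1}$, $0\le k\le K$, whose price is $\sqrt{K+1}$. This bank is (1) rescaled, so the gain here comes from a sharper analysis of the same model.

The proof in [1] adds up the changes in the rows of $\mathbf Z$. For the unscaled concatenation and a unit feature vector at $v$, that sum equals
$$S_K(v)=\sum_i\Big(\sum_{k=0}^K(\mathbf P^k)_{iv}^2\Big)^{1/2}.$$

**Proposition 4.3.** *On every graph $S_K(v)\le Cd_vK^{3/4}$. At the root of a complete binary tree of depth $K$, $S_K(v)\ge d_vK^{3/4}/C$.*

A row-by-row argument therefore cannot reach the plain bank. We instead sum over nodes within each block and take the Euclidean norm over blocks last. This order is available because all nodes share one weight vector.

### 4.2 A price that does not grow with depth

Rescaling individual hops cannot improve on the plain bank. If $f_k=\beta_kx^k$ is normalized, then $\sum_k\beta_k^2\le1$, so the price is at least $\sqrt{K+1}$. Further progress must exploit the similarity of nearby hops. For $k\ge2$ let
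$$a_k(i)=\|\mathbf e_i^T(\mathbf P^k-\mathbf P^{k-2})\|_1 .$$
We compare hops two apart because a dense, nearly bipartite graph can alternate for a long time.

**Theorem 4.4.** *Let $k_0=8h\log^2h$. For every graph and every node $i$,*
$$\sum_{k\ge k_0}k\,a_k(i)^2\le C\log n .$$
*Moreover, $a_k(i)\le C(\tau/k)^2$ for $2\le k<k_0$, and $a_k(i)\le C\sqrt h/k$ for $k\ge k_0$.*

The idea of the proof is to replace one step of the walk by a step of its time reversal. This sets the walk back by two time units, whichever step is replaced. Its cost in relative entropy is the entropy produced at that time, and these costs total at most $2\log n$. We thus obtain about $k$ formulas for the same difference, each involving a different martingale increment. Averaging them gains a factor $\sqrt k$. At high-degree nodes a reversed step can be very unlikely, and the averaging fails. Such steps consume so much entropy that they are rare, and we control them by a recursion on $\max_ia_k(i)$.

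Theorem 4.4 lets us amplify differences while damping the hops themselves. Put $\omega_0=1$ and
$$\omega_k=\min\Big\{1,\ \frac{\tau^2}{k^2}+\frac{\sqrt{h/J}}k\Big\}\quad(1\le k\le n^4),\qquad\omega_k=k^{-2}\quad(k>n^4).$$
For an absolute constant $C_*$ and $\Gamma=C_*\sqrt\Lambda$, the *difference bank* is
$$\mathbf Z=\frac1\Gamma\Big[\big(\sqrt{\omega_k}\,\mathbf P^k\mathbf X\big)_{k=0}^K,\ \Big(\frac{(\mathbf P^k-\mathbf P^{k-2})\mathbf X}{\sqrt{\omega_k}}\Big)_{k=2}^K\Big].\tag{4}$$

**Theorem 4.5.** *If $C_*$ is large enough, the difference bank is normalized. Its price is at most $\sqrt2\,\Gamma=O(\sqrt{\log n})$.*

### 4.3 Edge and node unlearning, and optimality

**Edge and node unlearning.** Amplifying the differences could in principle amplify the effect of a structural change. The loss is at most a constant factor.

**Theorem 4.6.** *Under Assumption 4.1, let $\nu=4$ for an edge request and $\nu=2d_v$ for a node request at $v$. The residual is at most $\mathcal R(\nu K)$ for the plain bank and at most $\mathcal R(C\nu K)$ for the difference bank.*

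**Optimality.** For the logistic loss, $\sup_{\mathbf w}\|\nabla\ell(\mathbf z_i^T\mathbf w,y_i)\|=\|\mathbf z_i\|$. The gradient hypothesis of [1] with $c=1$ is therefore exactly the condition $\|\mathbf z_i\|\le1$. This condition alone forces the price that we have obtained.

**Theorem 4.7.** *For all $n$ and $K$ there are an $n$-node graph and $\mathbf x\in\{\pm1\}^n$ with the following property. If vectors $\mathbf z_i,\mathbf w_k$ in any Hilbert space satisfy*
$$\|\mathbf z_i\|\le1,\qquad|\langle\mathbf z_i,\mathbf w_k\rangle-\mathbf e_i^T\mathbf P^k\mathbf x|\le\tfrac14\qquad(i\in[n],\ 0\le k\le K),$$
*then $\max_k\|\mathbf w_k\|\ge\sqrt{\min\{K,\Lambda\}}/C$.*

The optimal price is thus $\Theta(\sqrt{\min\{K,\Lambda\}})$. The plain bank is optimal up to depth about $\log n/\log\log n$, and the difference bank is optimal from there on.

## 5 Practical Aspects of the Price

**Accuracy of the certified model.** Our residual bounds have the same form as those in [1]. To state their effect on accuracy, we add the noise to the output: the server stores $\mathbf w^\star$ and releases only noisy models.

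**Corollary 5.1.** *Take a normalized bank of price $\kappa$, a request with residual at most $\mathcal R(s)$, and $\epsilon,\delta\in(0,1)$. Add fresh noise $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ to every released model, where*
$$\sigma=\frac{\mathcal R(s)}{\lambda(m-1)}\cdot\frac{\sqrt{2\log(2/\delta)}}\epsilon .$$
*Then the removal is $(\epsilon,\delta)$-certified. The expected average training loss of the noisy trained model exceeds that of any GPR predictor with $\sum_k|\theta_k|\le1$ by at most $\frac\lambda2\kappa^2\|\bar{\mathbf w}\|^2+c_1\sigma$.*

Fix the loss, $\epsilon$, $\delta$, $\|\bar{\mathbf w}\|$ and a target error. Taking $\lambda$ of order $\kappa^{-2}$ gives $\sigma=O(s^2\kappa^{10}/m^2)$, so $m=O(s\kappa^5)$ labeled nodes suffice. For node feature requests this is $O(d_vK^5)$ with the certificate for (1), and $O(d_v\min\{K,\log n\}^{5/2})$ with ours.

**Computation.** Embedding (4) uses the same $K$ propagation steps as (1) and has $2K$ blocks.

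**Bounded degrees.** If all $d_i\le d$, the choice $\omega_k=\min\{1,\sqrt{d/k}\}$ in (4) gives a bank that is normalized on such graphs and has price $O((dK)^{1/4})$. See the remark in Appendix A.9.

## 6 Conclusion

Learning the propagation weights is much cheaper for certified unlearning than the factor $K+1$ suggests. The optimal price grows as $\sqrt K$ for shallow models and never exceeds $O(\sqrt{\log n})$. Fixed polynomial filters attain it and support all three kinds of request.

## Appendix

### A.1 Limitations and future research directions

**Constants and experiments.** We have not optimized $C_*$ and report no experiments. At depths around ten, the plain bank is the relevant one. The advantage of the difference bank is asymptotic.

**Scope.** Theorem 4.7 is a worst-case statement about embeddings followed by a linear classifier. It does not restrict other ways to unlearn, such as retraining. The edge and node residual bounds still grow with $K$, as they do for SGC. Symmetry of the graph is essential: on directed paths, the argument of Appendix A.6 gives price $\Omega(\sqrt K)$ with $O(K^2)$ nodes.

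### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Suppose that all rows of $\mathbf Z$ and $\mathbf Z'$ have norm at most $1$ and that at most one label is dropped. Let $s_q=\sum_{i\in T_r'}\|\mathbf e_i^T(\mathbf Z_q-\mathbf Z_q')\|$. If $\sum_qs_q^2\le s^2$, the residual is at most $\mathcal R(s)$.*

For a node feature request, $\mathbf Z_q-\mathbf Z'_q=f_q(\mathbf P)\mathbf e_v\mathbf e_v^T\mathbf X$. By (2),
$$s_q\le\|f_q(\mathbf P)\mathbf e_v\|_1\le d_v\|\mathbf e_v^Tf_q(\mathbf P)\|_1 .$$
Now (3) gives $\sum_qs_q^2\le d_v^2$, and Lemma A.1 applies. ∎

### A.3 Proof of Theorem 4.4

Let $\pi_j=d_j/\sum_ld_l\ge n^{-2}$. Fix the node $i$ and define
$$\rho_k(j)=\frac{(\mathbf P^k)_{ij}}{\pi_j},\qquad H_k=\sum_j(\mathbf P^k)_{ij}\log\rho_k(j).$$
These relative entropies satisfy $2h\ge H_0\ge H_1\ge\dots\ge0$. The sequence $a_k=\|\mathbf P^k-\mathbf P^{k-2}\|_\infty$ is nonincreasing and at most $2$.

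**Lemma A.2.** *Let $t\ge0$, $p\ge1$, $l\ge2$ and $k\ge t+p+l$ be integers. Let $R\ge e^2$ and $\Sigma=H_t-H_{t+p}$. Then*
$$p\,a_k(i)\le2\sqrt{R\Sigma}+\frac{a_l\,\Sigma}{\log R-1}.$$

Take $t=0$ and $p=\lceil4h/(\log R-1)\rceil$, and maximize over $i$. This gives $a_{l+p}\le2\sqrt{2Rh}/p+a_l/2$. Iterating from $a_2\le2$,
$$a_k\le C\big(2^{-k/p}+\sqrt{Rh}/p\big).$$
The choices $R=e^2\sqrt h$ and $R=e^2$ yield, respectively,
$$a_k\le C\big(e^{-k/(C\tau)}+h^{-1/4}\log h\big),\qquad a_k\le C\big(e^{-k/(Ch)}+h^{-1/2}\big).\tag{5}$$

If $k<k_0$, then $(\tau/k)^2\ge1/(64\log^6h)$. Both terms in the first bound of (5) are then at most $C(\tau/k)^2$.

If $k\ge k_0$, use the lemma with $t=p=l=\lfloor k/3\rfloor$ and $R=e^2$. The second bound of (5) gives $a_l\le Ch^{-1/2}$. Since $\Sigma\le2h$, we have $a_l\Sigma\le C\sqrt\Sigma$, and so
$$k^2a_k(i)^2\le C\Sigma\le C\sum_{k/3<j\le2k/3}(H_{j-1}-H_j).\tag{6}$$
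In particular $a_k(i)\le C\sqrt h/k$. Divide (6) by $k$ and sum over $k\ge k_0$. Each $j$ occurs only for $3j/2\le k<3j$, and the sum of $1/k$ over this range is at most $C$. The total is at most $CH_0\le Ch$. ∎

### A.4 Proof of Theorem 4.5

**Normalization.** Since $\|\mathbf e_i^T\mathbf P^k\|_1=1$, it suffices to show
$$\sum_{k=0}^K\omega_k\le C\Lambda,\qquad\sum_{k=2}^K\frac{a_k(i)^2}{\omega_k}\le C\Lambda.\tag{7}$$
The first sum is at most $C\tau+\sqrt{h/J}\,(1+4J)$, which is at most $C\Lambda$. We split the second into three ranges.

For $k<k_0$, Theorem 4.4 and $a_k\le2$ give $a_k(i)\le C\omega_k$. These terms total at most $C\sum_k\omega_k$.

For $k_0\le k\le n^4$, we have $1/\omega_k\le k\sqrt{J/h}$. By Theorem 4.4 these terms total at most $C\sqrt{hJ}$.

For $k>n^4$, we use that each eigenvalue $\mu\ne1$ of $\mathbf P$ satisfies $|\mu|\le1-n^{-3}$. Indeed, $\mu\ge-1+2/n$ because $\mathbf P_{jj}\ge1/n$. For the upper bound, scale an eigenvector $\mathbf y$ so that $\max_j|y_j|=1$. It has $\pi$-mean zero on each component, so a path of length below $n$ joins an extreme entry to an entry of the opposite sign. Hence
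$$(1-\mu)n^2\ge(1-\mu)\,\mathbf y^T\tilde{\mathbf D}\mathbf y=\sum_{\{j,l\}\text{ an edge}}(y_j-y_l)^2\ge1/n .$$
Now $\rho_k=\mathbf P^k\rho_0$, $\|\rho_0\|_{L^2(\pi)}\le n$, and $\mathbf P$ is self-adjoint on $L^2(\pi)$. Therefore
$$a_k(i)\le\|\rho_k-\rho_{k-2}\|_{L^2(\pi)}\le n(1-n^{-3})^{k-2}.\tag{8}$$
It follows that $\sum_{k>n^4}k^2a_k(i)^2\le C$, which proves (7).

**Price.** Fix $k$. Let $I=\{j_0,j_0+2,\dots,k\}$, where $j_0$ is the largest index for which $W=\sum_{j\in I}\omega_j\ge1$. It exists because $\omega_0=\omega_1=1$. By maximality, $\sum_{j\in I\setminus\{j_0\}}\omega_j<1$. Telescoping from each $j\in I$ to $k$ and averaging gives
$$x^k=\sum_{j\in I}\frac{\omega_j}Wx^j+\sum_{l\in I\setminus\{j_0\}}b_l\,(x^l-x^{l-2}),\qquad b_l=\sum_{j\in I,\,j<l}\frac{\omega_j}W\in[0,1].$$
In terms of the polynomials of (4), the coefficient vector has squared norm
$$\Gamma^2\Big(\sum_{j\in I}\frac{\omega_j}{W^2}+\sum_{l\in I\setminus\{j_0\}}b_l^2\omega_l\Big)\le2\Gamma^2.\qquad∎$$

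### A.5 Proof of Theorem 4.6

A removed node is isolated in the new graph, so zeroing its features changes no other row. For both kinds of request, therefore, $s_q\le\|f_q(\mathbf P)-f_q(\mathbf P')\|_1$.

Let $\mathbf V=\mathbf P-\mathbf P'$. If node $j$ loses one neighbor, row $j$ of $\mathbf V$ has $\ell_1$ norm $2/d_j$. A removed node has $d'_v=1$, and its row has $\ell_1$ norm at most $2$. Hence $\sum_jd'_j\|\mathbf e_j^T\mathbf V\|_1\le\nu$. Applying (2) to $\mathbf P'$, we get for all polynomials $f,g$
$$\|f(\mathbf P')\mathbf Vg(\mathbf P)\|_1\le\nu\,\|f(\mathbf P')\|_\infty\|g(\mathbf P)\|_\infty.\tag{9}$$
As in [1], write
$$\mathbf E_k=\mathbf P^k-\mathbf P'^k=\sum_{j=0}^{k-1}\mathbf P'^j\mathbf V\mathbf P^{k-1-j}.$$
Then $\|\mathbf E_k\|_1\le\nu k$, and Lemma A.1 settles the plain bank.

For the difference bank, let $k\ge2$ and $u=\lfloor k/2\rfloor-1$. We pair terms so that each difference falls on the longer factor:
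$$\begin{aligned}\mathbf E_k-\mathbf E_{k-2}={}&\sum_{j=0}^{u-1}\mathbf P'^j\mathbf V(\mathbf P^{k-1-j}-\mathbf P^{k-3-j})+\sum_{j=u}^{u+1}\mathbf P'^j\mathbf V\mathbf P^{k-1-j}\\&+\sum_{j=u+2}^{k-1}(\mathbf P'^j-\mathbf P'^{j-2})\mathbf V\mathbf P^{k-1-j}.\end{aligned}$$
In every difference the larger exponent is at least $l=u+2\in(k/2,k]$. By (9),
$$\|\mathbf E_k-\mathbf E_{k-2}\|_1\le\nu\big(2+k\max\{a_l,a'_l\}\big).$$

Let $k\le n^4$, so that $k\omega_k\ge1$. By Theorem 4.4 the last expression is at most $C\nu k\omega_k$ if $l<k_0$, and at most $C\nu\sqrt h$ otherwise. In the second case $k\ge k_0$, so $1/\omega_k\le k\sqrt{J/h}$. Thus
$$\frac{\|\mathbf E_k-\mathbf E_{k-2}\|_1^2}{\omega_k}\le C\nu^2\big(k^2\omega_k+k\sqrt{hJ}\big).$$
For $k>n^4$, (8) gives $\|\mathbf E_k-\mathbf E_{k-2}\|_1\le2n^2(1-n^{-3})^{k-2}$, and the corresponding terms total at most $C$. Using (7),
$$\Gamma^2\sum_qs_q^2\le\sum_{k=0}^K\omega_k\|\mathbf E_k\|_1^2+\sum_{k=2}^K\frac{\|\mathbf E_k-\mathbf E_{k-2}\|_1^2}{\omega_k}\le C\nu^2K^2\Lambda .$$
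Lemma A.1 now applies with $s=C\nu K$. ∎

### A.6 Proof of Theorem 4.7

For bounded $n$, take $\mathbf x=\mathbf 1$, which forces $\|\mathbf w_0\|\ge3/4$. We may therefore assume that $n$ is large.

**From clocks to the price.** An *$N$-clock* is a graph with a start node, disjoint node sets $S_1,\dots,S_N$ and times $k_1,\dots,k_N\le K$, such that the walk is in $S_b$ at time $k_b$ with probability at least $3/4$.

Let $N$ be a power of two and let $\mathbf Q$ be an $N\times N$ Hadamard matrix. Take $N$ disjoint copies of a clock, with start nodes $i_1,\dots,i_N$, and pad with isolated nodes. Set $x=Q_{ab}$ on the set $S_b$ of copy $a$, and $x=1$ elsewhere. Then $Q_{ab}\,\mathbf e_{i_a}^T\mathbf P^{k_b}\mathbf x\ge1/2$. Since $\mathbf Q$ has operator norm $\sqrt N$,
$$\frac{N^2}4\le\sum_{a,b}Q_{ab}\langle\mathbf z_{i_a},\mathbf w_{k_b}\rangle\le N^{3/2}\max_k\|\mathbf w_k\| .$$
It remains to build an $N$-clock with at most $n/N$ nodes and $N\ge\min\{K,\Lambda\}/C$.

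**A fast clock.** Take the complete $8N$-ary tree of depth $N\le K$, started at the root. Each step moves to the next level with probability at least $1-1/(4N)$. So we may let $S_b$ be level $b$ and $k_b=b$. The tree has at most $2(8N)^N$ nodes, which permits $N\ge\min\{K,\tau\}/C$.

If $K<h^2$, then $\Lambda\le C\tau$ and we are done. For $K\ge h^2$ it suffices to give a second clock with $N\ge\sqrt{hJ}/C$ and use the better of the two.

**Lemma A.3.** *A chain on $\{0,\dots,B\}$ starts at $0$. At level $j<B$ it waits a geometric time of mean $t_j\ge1$. It then moves to $j+1$ with probability $2/3$ and to $j-1$ otherwise, except that from $0$ it always moves to $1$. Let $T_j$ be the hitting time of $j$. The increments $T_{j+1}-T_j$ are independent, with mean at least $t_j$ and second moment at most $C\max_{l\le j}t_l^2$.*

**A clock that slows down.** Let $C_1$ be a large constant and then $\beta_0\le1$ a small one. Put
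$$\beta=\beta_0J/h,\qquad s=\lceil C_1/\sqrt\beta\rceil,$$
so that $\beta s\le1$. Let $N$ be the largest power of two with $B:=3sN\le h/10$. Then $N\ge\sqrt{hJ}/C$.

Take $2\lceil e^{\beta B}\rceil+1$ complete binary trees of depth $B$. On the union of their $j$th levels, add a $2\lceil e^{\beta j}\rceil$-regular circulant graph. Start at any root. The level of the walk is the chain of Lemma A.3, with $\frac23e^{\beta j}\le t_j\le3e^{\beta j}$.

For $b\in[N]$, let $j=(3b-1)s$ and $k_b=\lceil\mathbb ET_j\rceil$. Let $S_b$ consist of the levels strictly between $j-2s$ and $j+s$. These sets are disjoint. Lemma A.3 and $\beta s\le1$ give
$$\operatorname{Var}T_{j\pm s}\le\frac{Ce^{2\beta j}}\beta,\qquad\min\{k_b-\mathbb ET_{j-s},\ \mathbb ET_{j+s}-k_b\}\ge\frac{se^{\beta j}}5,$$
with $C$ independent of $C_1$. By Chebyshev's inequality, $T_{j-s}\le k_b<T_{j+s}$ except with probability $C/C_1^2\le1/8$. By gambler's ruin, the walk from level $j-s$ reaches $j-2s$ before $j+s$ with probability at most $2^{-s}\le1/8$. Outside these two events, it is in $S_b$ at time $k_b$.

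Finally, $e^{\beta B}\le\min\{K,n\}^{1/10}$. The graph has at most $Cn^{1/10}2^{h/10}\le n/N$ nodes. The times satisfy $k_b\le CBe^{\beta B}\le ChK^{1/10}\le K$, because $K\ge h^2$ and $n$ is large. ∎

### A.7 Proof of Corollary 5.1

By strong convexity, $\mathbf w^-$ lies within $\eta=\mathcal R(s)/(\lambda(m-1))$ of the retrained minimizer. For $\epsilon<1$, Gaussians of covariance $\sigma^2\mathbf I$ whose means are within $\eta$ are $(\epsilon,\delta)$-indistinguishable if $\sigma>\eta\sqrt{2\log(1.25/\delta)}/\epsilon$ [16, Theorem A.1]. This proves the certificate.

Write the GPR predictor as $\mathbf Z\mathbf w$ with $\|\mathbf w\|\le\kappa\|\bar{\mathbf w}\|$. The inequality $L(\mathbf w^\star,\mathcal D)\le L(\mathbf w,\mathcal D)$ gives the first error term. Since $\|\mathbf z_i\|\le1$, the noise changes each prediction by at most $\sigma$ in expectation, which gives the second. ∎

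### A.8 Proof of Lemma A.1

Stationarity gives $\|\mathbf w^\star\|\le c/\lambda$. A dropped label therefore contributes a vector of norm at most $2c$ to $\Delta$. Write $g_i=\ell'(\mathbf z_i^T\mathbf w^\star,y_i)$ and $g'_i=\ell'(\mathbf z_i'^T\mathbf w^\star,y_i)$. The rest of $\Delta$ is
$$\sum_{i\in T'_r}g'_i(\mathbf z_i-\mathbf z'_i)+\sum_{i\in T'_r}(g_i-g'_i)\mathbf z_i .$$
Block $q$ of the first sum has norm at most $c_1s_q$, so that sum has norm at most $c_1s$. Let $\mathbf w^\star_q$ be block $q$ of $\mathbf w^\star$. The second sum has norm at most
$$\gamma_1\sum_{i\in T'_r}|(\mathbf z_i-\mathbf z'_i)^T\mathbf w^\star|\le\gamma_1\sum_qs_q\|\mathbf w_q^\star\|\le\gamma_1s\,c/\lambda .$$
Hence $\|\Delta\|\le2c+(c_1+c\gamma_1/\lambda)s$.

We finish as in [1, 2]. Let $m'=|T'_r|\ge m-1$. The Hessian of $L(\cdot,\mathcal D')$ is at least $\lambda m'\mathbf I$ and is $\gamma_2m'$-Lipschitz. Since $\nabla L(\mathbf w^\star,\mathcal D')=-\Delta$, Taylor's theorem gives
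$$\|\nabla L(\mathbf w^-,\mathcal D')\|\le\gamma_2m'\|\mathbf w^--\mathbf w^\star\|^2\le\frac{\gamma_2\|\Delta\|^2}{\lambda^2m'}\le\mathcal R(s).\qquad∎$$

### A.9 Proof of Lemma A.2

Let $\xi_0=i,\xi_1,\dots$ be the walk. For $j\ge1$ put
$$r_j=\frac{\rho_{j-1}(\xi_{j+1})}{\rho_j(\xi_j)},\qquad\eta_j=H_{j-1}-H_j .$$
Reversibility gives $\pi_b\mathbf P_{ba}\,\rho_{j-1}(a)=(\mathbf P^{j-1})_{ia}\mathbf P_{ab}$, and both sides vanish if $\rho_j(b)=0$. For every function $\Phi$, therefore,
$$\mathbb E[r_j\,\Phi(\xi_j,\xi_{j+1})]=\mathbb E\,\Phi(\xi_j,\xi_{j-1}).\tag{10}$$
In particular $\mathbb Er_j=1$ and $\mathbb E[r_j\log r_j]=\eta_j$. So the nonnegative function $\varphi(r)=r\log r-r+1$ satisfies $\mathbb E\varphi(r_j)=\eta_j$.

Choose $\mathbf x\in\{\pm1\}^n$ with $\mathbf e_i^T(\mathbf P^{k-2}-\mathbf P^k)\mathbf x=a_k(i)$, and write $x_u=\mathbf P^u\mathbf x$. The variables
$$M_j=x_{k-j-1}(\xi_{j+1})-x_{k-j}(\xi_j),\qquad0\le j\le k-1,$$
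are the increments of a martingale bounded by $1$. Hence $\mathbb EM_j=0$ and $\sum_j\mathbb EM_j^2\le1$. By (10), for every $1\le j\le k-1$,
$$\mathbb E[(r_j-1)M_j]=\mathbb E\big[x_{k-j-1}(\xi_{j-1})-x_{k-j}(\xi_j)\big]=a_k(i).\tag{11}$$
We bound the left side for $t<j\le t+p$ by splitting at $r_j=R$.

**Small ratios.** On $(0,R]$ we have $\varphi''\ge1/R$, so $(r-1)^2\le2R\varphi(r)$ on $[0,R]$. By Cauchy–Schwarz, the event $r_j\le R$ contributes at most $\sqrt{2R\eta_j\,\mathbb EM_j^2}$.

**Large ratios.** Let $\mathcal B$ be the event $\rho_{j-1}(\xi_{j-1})>R\rho_j(\xi_j)$. Since $\varphi(r)\ge r(\log R-1)$ for $r>R$, (10) gives
$$\Pr[\mathcal B]=\mathbb E[r_j\mathbf 1_{r_j>R}]\le\frac{\eta_j}{\log R-1}\le\eta_j .$$
Again by (10), the event $r_j>R$ contributes at most
$$\mathbb E[r_j\mathbf 1_{r_j>R}|M_j|]=\mathbb E\big[\mathbf 1_{\mathcal B}\,|x_{k-j}(\xi_j)-x_{k-j-1}(\xi_{j-1})|\big].$$
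The difference inside equals $M_{j-1}+(x_{k-j+1}-x_{k-j-1})(\xi_{j-1})$. Its second term is at most $a_{k-j+1}\le a_l$ in absolute value.

Combining the two parts,
$$a_k(i)\le\sqrt{2R\eta_j\,\mathbb EM_j^2}+\sqrt{\eta_j\,\mathbb EM_{j-1}^2}+\frac{a_l\,\eta_j}{\log R-1}.$$
Sum over $t<j\le t+p$, apply Cauchy–Schwarz, and use $\sqrt{2R}+1\le2\sqrt R$. ∎

*Remark.* Suppose all $d_j\le d$. Since $\rho_j=\mathbf P\rho_{j-1}$, we have $r_j\le d$ and $\mathbb E(r_j-1)^2\le d$. Summing (11) over $j$ gives $a_k(i)\le\sqrt{d/(k-1)}$. With $\omega_0=1$ and $\omega_k=\min\{1,\sqrt{d/k}\}$, both sums in (7) are at most $C\sqrt{dK}$. The price computation in Appendix A.4 is unchanged, so the price is $O((dK)^{1/4})$.

### A.10 Proof of Lemma A.3

Independence is the strong Markov property. The passage from $j$ to $j+1$ includes a wait at $j$, which gives the bound on the mean. The number of waits is stochastically dominated by the passage time from $0$ to $1$ of the $(2/3,1/3)$ walk on $\mathbb Z$, which has a finite second moment. Given the sequence of levels, each wait is geometric with second moment at most $2\max_{l\le j}t_l^2$. Minkowski's inequality now bounds the second moment of their sum. ∎

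### A.11 Proof of Proposition 4.3

By reversibility,
$$S_K(v)=d_v\sum_i\frac1{d_i}\,\big\|\big((\mathbf P^k)_{vi}\big)_{k\le K}\big\| .$$

**Upper bound.** The case of an isolated $v$ is immediate. Otherwise, condition on the sequence $Y_0=v,Y_1,\dots$ of nodes that the walk visits when self-loop steps are omitted. The waiting times $G_j\ge1$ are then independent and geometric, with loop probabilities $q_j=1/d_{Y_j}\le1/2$. For $|\vartheta|\le\pi$,
$$|\mathbb Ee^{\mathrm i\vartheta G_j}|^2=\frac{(1-q_j)^2}{(1-q_j)^2+2q_j(1-\cos\vartheta)}\le e^{-q_j\vartheta^2/C}.$$
Let $Q_j=\sum_{l<j}q_l$. By Fourier inversion, every atom of $G_0+\dots+G_{j-1}$ has mass at most $C(1+Q_j)^{-1/2}$.

Let $\phi_j(k)$ be the conditional probability that time $k$ falls in the $j$th wait. Since $\mathbb EG_j\le2$, we have $\sum_k\phi_j(k)\le2$ and $\max_k\phi_j(k)\le C(1+Q_j)^{-1/2}$. Thus $\|\phi_j\|\le C(1+Q_j)^{-1/4}$. Only waits with $j\le K$ can begin by time $K$, so Minkowski's inequality gives
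$$\frac{S_K(v)}{d_v}\le\mathbb E\sum_{j=0}^Kq_j\|\phi_j\|\le C\int_0^{K+1}u^{-1/4}\,du\le CK^{3/4}.$$

**Lower bound.** In the binary tree all $d_i\le4$, and the level of the walk is the chain of Lemma A.3 with $t_j\le3/2$. So $T_j$ has mean and variance at most $Cj$. For $1\le j\le K/C$, it falls with probability at least $1/2$ in a set of at most $C\sqrt j$ integers in $[0,K]$. The vector $(\Pr[\text{level }j\text{ at time }k])_{k\le K}$ therefore has norm at least $j^{-1/4}/C$.

All nodes of a level are symmetric, so this norm equals the sum of $\|((\mathbf P^k)_{vi})_{k\le K}\|$ over the nodes $i$ of level $j$. Summing over $j$ proves the claim for large $K$. For bounded $K$ it follows from $S_K(v)\ge1$. ∎
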